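\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\title{A Short Proof of the Regret Bound for Bandit Online Optimization
in Unconstrained Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization on $\R^n$ when one value of the cost is
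observed in each round. Tatarenko and Kamgarpour proposed a parameter-free
Gaussian gradient method for this problem, with a regret bound that approaches
$O(n^{2/3}T^{2/3})$ after $T$ rounds. We give a short, elementary proof of their
theorem. It applies the one-step inequality of gradient descent twice: at the
projection of the iterate onto a ball, to bound the iterates, and at the
comparator, to bound the regret. It needs neither a convergence theorem for
Markov processes nor higher moments of the iterates. The proof covers all
admissible step-sizes. On one line in the parameter region it gives an extra
factor $\ln T$, and we show that the original statement is false there without
this factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

In bandit convex optimization a learner faces a sequence of unknown convex
costs and sees only the value of each cost at the action she plays. Her regret
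is the excess of her total cost over that of a fixed action. For compact action
sets, Flaxman, Kalai and McMahan \cite{FKM} obtained regret $O(T^{3/4})$ by
feeding a one-point gradient estimate into the online gradient descent of
Zinkevich \cite{Zink}. Up to logarithms, this improves to $T^{2/3}$ for smooth
costs \cite{ST}, and more elaborate methods reach $n^{3/2}\sqrt T$ in dimension
$n$ \cite{BJLR}.

On all of $\R^n$ there is a further difficulty. The variance of the one-point
estimate grows with the norm of the iterate, and a large variance in turn drives
the iterate outward. Tatarenko and Kamgarpour \cite{TK} treat smooth Lipschitz
costs whose gradients point outward outside some ball. Their algorithm uses
step-sizes $(nt)^{-a}$, Gaussian perturbations of size $(nt)^{-b}$, and no
constants of the problem. For $0<a<1$, $b>0$ and $2a-2b>1$, their main result
\cite[Theorem~1]{TK} bounds the expected average regret against $\bx$ by
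\begin{equation}\label{eq:TK}
(M^2+\|\bx\|^2)\,O\!\left(\frac{n^a}{T^{1-a}}\right)
+l^2\,O\!\left(\frac{n^{1-a+2b}}{T^{a-2b}}\right)
+L\,O\!\left(\frac{n^{1-2b}}{T^{2b}}\right).
\end{equation}
Here $l$ and $L$ are Lipschitz constants of the costs and of their gradients,
and $M$ is independent of $T$ and $\bx$. The regret rate $n^{2/3}T^{2/3}$ arises
as $a\to\frac23$, $b\to\frac16$. Their argument passes to smoothed costs,
estimates the second, third and fourth moments of the noise, and applies a
convergence theorem for Markov processes \cite{NH} to a truncated quartic
Lyapunov function, much as in the confinement argument of Bottou \cite{Bottou}.
We know of no other proof. Van der Hoeven, Cutkosky and Luo \cite{HCL} later
reached the same leading rate, up to logarithms, without the condition on the
direction of the gradients. They use a different algorithm, which must know the
Lipschitz constants and the costs at the origin.

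Our contribution is a proof in which a single inequality bounds both the
iterates and the regret. Outside the ball every cost increases along rays, so
the projection of the current iterate onto the ball is at least as good an
action as the iterate. The expected one-step regret against this projection is
therefore nonnegative, and the usual upper bound on that regret becomes a bound
on the distance to the ball. This observation replaces the quartic function, the
higher moments and the convergence theorem.

The ingredients are classical. The one-step inequality and its summation are
from \cite{Zink}, the Gaussian estimates are as in \cite{NS}, and comparing the
next iterate with the projection of the current one goes back at least to
Blackwell \cite{Blackwell}. That a mean-square bound on the iterates would
suffice is noted in \cite[Remark~3]{TK}. For a fixed objective, such bounds
under quadratically growing variance are well known; see \cite{AMW} for the
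history. The closest argument is \cite[Lemma~3.1 and Proposition~3.2]{VAF},
which also reuses a one-step inequality and obtains boundedness by applying it
at a minimizer. Our costs have no common minimizer, and the projection takes its
place.

The statement in \cite{TK} needs care at three points. First, the values
$c_t(\bzero)$ of the costs must be bounded, as is tacitly assumed there. Second,
$a\to\frac23$, $b\to\frac16$ must be read as a limit of exponents, since the
algorithm can diverge at the limit point. We obtain the exact rate
$n^{2/3}T^{2/3}$ as well, with constant parameters and, if $T$ is unknown,
restarts. Third, on the line $a+2b=1$ the last term of \eqref{eq:TK} needs a
factor $\ln T$. Off this line we prove \eqref{eq:TK}, even without its middle
term. Counterexamples show that no proof can avoid these three qualifications.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:algorithm}
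contains the whole proof. Section~\ref{sec:boundary} states the
counterexamples, which are verified in the appendix and play no part in the
proof. Section~\ref{sec:conclusion} concludes.

\section{Online Optimization Problem}\label{sec:problem}

\subsection{Problem formulation}

Convex functions $c_1,c_2,\ldots:\R^n\to\R$ are fixed in advance. In round $t$
the learner plays $\xb_t\in\R^n$ and is told the number $c_t(\xb_t)$. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm.

\begin{defin}
The regret after $T$ rounds against $\bx\in\R^n$ is
$R_{\bx}(T)=\sum_{t=1}^T\big(c_t(\xb_t)-c_t(\bx)\big)$.
\end{defin}

The following conditions hold for every $t$, with constants that are
independent of $t$ and unknown to the learner.

\begin{assumption}\label{as:lip}
The function $c_t$ is differentiable, $\|\nabla c_t\|\le l$ on $\R^n$, and
$|c_t(\bzero)|\le B$.
\end{assumption}

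\begin{assumption}\label{as:smooth}
The gradient $\nabla c_t$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:out}
If $\|\bx\|^2>K$, then $(\bx,\nabla c_t(\bx))>0$.
\end{assumption}

\begin{rem}
Assumption~\ref{as:lip} gives $|c_t(\bx)|\le B+l\|\bx\|$, and hence
\begin{equation}\label{eq:growth}
c_t(\bx)^2\le G\,(1+\|\bx\|^2),\qquad G=B^2+l^2 .
\end{equation}
\end{rem}

These are the assumptions of \cite{TK}, with the bound $B$ written out. It is
not listed there, but linear growth uniformly in $t$ is used in the proof of
\cite[Lemma~3]{TK}, and the theorem fails without it
(Proposition~\ref{prop:boundary}). Conditions like Assumption~\ref{as:out} also
serve to confine gradient iterations in \cite{Bottou,AJT}.

\section{Analysis of the Online Optimization Algorithm}\label{sec:algorithm}

\subsection{One-point gradient step}

Fix $\bmu_1\in\R^n$, nonincreasing step-sizes $\alpha_t>0$ and perturbation
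sizes $\sigma_t>0$. Let $\bu_1,\bu_2,\ldots$ be independent standard Gaussian
vectors in $\R^n$. The algorithm of \cite{TK} is
\begin{equation}\label{eq:alg}
\xb_t=\bmu_t+\sigma_t\bu_t,\qquad
\bg_t=\frac{c_t(\xb_t)}{\sigma_t}\,\bu_t,\qquad
\bmu_{t+1}=\bmu_t-\alpha_t\bg_t .
\end{equation}
Let $\E_t$ denote expectation given $\bu_1,\ldots,\bu_{t-1}$. The error made in
one step is measured by
\[
e_t=\beta_t\big(1+\E\|\bmu_t\|^2\big)+\gamma_t,\qquad\text{where}\quad
\beta_t=Gn\frac{\alpha_t^2}{\sigma_t^2},\quad
\gamma_t=3Gn^2\alpha_t^2+Ln\alpha_t\sigma_t^2 .
\]

\begin{lem}\label{lem:step}
Under Assumptions~\ref{as:lip} and~\ref{as:smooth}, if $\by$ is a
square-integrable function of $\bmu_t$, then
\begin{equation}\label{eq:step}
2\alpha_t\,\E\{c_t(\xb_t)-c_t(\by)\}
\le \E\|\bmu_t-\by\|^2-\E\|\bmu_{t+1}-\by\|^2+e_t .
\end{equation}
\end{lem}

\begin{proof}
We have $\E\|\bu_t\|^2=n$ and $\E\|\bu_t\|^4=n(n+2)\le3n^2$, and odd moments of
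$\bu_t$ vanish. So \eqref{eq:growth} gives
\begin{equation}\label{eq:var}
\E_t\|\bg_t\|^2
\le\frac{G}{\sigma_t^2}\,\E_t\big\{(1+\|\bmu_t+\sigma_t\bu_t\|^2)\|\bu_t\|^2\big\}
\le\frac{Gn}{\sigma_t^2}\big(1+\|\bmu_t\|^2\big)+3Gn^2 .
\end{equation}
In particular, by induction, all iterates are square-integrable. Integration by
parts against the Gaussian density gives $\E_t\bg_t=\E_t\nabla c_t(\xb_t)$; the
boundary terms vanish by \eqref{eq:growth}. Since
$\bmu_t-\by=\xb_t-(\by+\sigma_t\bu_t)$, convexity yields
\[
\E_t(\bg_t,\bmu_t-\by)
\ge\E_t\{c_t(\xb_t)-c_t(\by+\sigma_t\bu_t)\}
\ge\E_t\,c_t(\xb_t)-c_t(\by)-\tfrac12Ln\sigma_t^2 .
\]
The last step uses $c_t(\by+\sigma_t\bu_t)\le c_t(\by)
+\sigma_t(\nabla c_t(\by),\bu_t)+\frac12L\sigma_t^2\|\bu_t\|^2$. Now insert both
estimates into the expectation of
$\|\bmu_{t+1}-\by\|^2=\|\bmu_t-\by\|^2-2\alpha_t(\bg_t,\bmu_t-\by)
+\alpha_t^2\|\bg_t\|^2$.
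\end{proof}

\subsection{Regret bounds}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:lip}--\ref{as:out} hold and put
$r=\max\{\sqrt K,\|\bmu_1\|\}$. Algorithm \eqref{eq:alg} satisfies the following
for all $T\ge1$ and $\bx\in\R^n$.
\begin{enumerate}
\item Let $\alpha_t=(nt)^{-a}$ and $\sigma_t=(nt)^{-b}$, where $0<a<1$, $b>0$
and $2a-2b>1$. Then
\[
\E\left\{\frac{R_{\bx}(T)}{T}\right\}
\le(M^2+\|\bx\|^2)\frac{n^a}{T^{1-a}}+6\kappa L\frac{n^{1-2b}}{T^{2b}},
\qquad
\kappa=\begin{cases}
0,& a+2b>1,\\
(1-a-2b)^{-1},& a+2b<1,\\
1+\ln T,& a+2b=1,
\end{cases}
\]
where $M^2=C\,\big(r^2+(1+L)n^{2-2a}\big)$ and $C$ depends only on $a,b,G$. In
particular, $\limsup_{T\to\infty}\E\{R_{\bx}(T)/T\}\le0$, and the choice
$a=\frac23+\varepsilon$, $b=\frac16$ with $0<\varepsilon<\frac13$ gives
$\E R_{\bx}(T)\le(M^2+\|\bx\|^2)(nT)^{2/3+\varepsilon}$.
\item Let $\alpha_t=(nT)^{-2/3}$ and $\sigma_t=(nT)^{-1/6}$ for $t\le T$. Then
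\[
\E\left\{\frac{R_{\bx}(T)}{T}\right\}
\le\Big[\|\bx\|^2+3\exp(2G)\big(1+r^2+L+3G(n^2/T)^{1/3}\big)\Big]
\frac{n^{2/3}}{T^{1/3}} .
\]
\end{enumerate}
\end{theorem}

Both the iterates and the regret will be bounded by the nondecreasing sequence
\[
H_t=1+r^2+e_1+\dots+e_t,\qquad t\ge0 .
\]

\begin{lem}\label{lem:iterates}
Under Assumptions~\ref{as:lip}--\ref{as:out}, $1+\E\|\bmu_t\|^2\le2H_{t-1}$ for
all $t\ge1$.
\end{lem}

\begin{proof}
Let $\by_t$ be the point of the ball $\{\|\by\|\le r\}$ nearest to $\bmu_t$. By
Assumption~\ref{as:out}, outside this ball $c_t$ increases along rays from the
origin. Together with Jensen's inequality, this gives
$c_t(\by_t)\le c_t(\bmu_t)\le\E_t\,c_t(\xb_t)$. The left side of
\eqref{eq:step} is thus nonnegative for $\by=\by_t$, and
\[
\E\|\bmu_{t+1}-\by_{t+1}\|^2\le\E\|\bmu_{t+1}-\by_t\|^2
\le\E\|\bmu_t-\by_t\|^2+e_t .
\]
As $\by_1=\bmu_1$, we get $\E\|\bmu_t-\by_t\|^2\le e_1+\dots+e_{t-1}$. Finally,
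$\|\bmu_t\|^2\le2r^2+2\|\bmu_t-\by_t\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\by=\bx$ in \eqref{eq:step}, divide by $2\alpha_t$ and sum, with the
convention $1/\alpha_0=0$. Lemma~\ref{lem:iterates} gives
$\E\|\bmu_t-\bx\|^2\le2\|\bx\|^2+4H_T$ for $t\le T$, so
\begin{equation}\label{eq:regret}
\E R_{\bx}(T)
\le\frac12\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)
\E\|\bmu_t-\bx\|^2+\sum_{t=1}^T\frac{e_t}{2\alpha_t}
\le\frac{\|\bx\|^2+3H_T}{\alpha_T}.
\end{equation}
The same lemma gives $H_t=H_{t-1}+e_t\le(1+2\beta_t)H_{t-1}+\gamma_t$. Hence
\begin{equation}\label{eq:H}
H_T\le P_0(1+r^2)+\sum_{t=1}^TP_t\gamma_t,\qquad
P_t=\exp\Big(2\sum_{s=t+1}^T\beta_s\Big).
\end{equation}
It remains to substitute the parameters.

\emph{Part 1.} Put $q=a+2b$. Then $\beta_t\le Gt^{-(2a-2b)}$ and
$\gamma_t=3Gn^{2-2a}t^{-2a}+Ln^{1-q}t^{-q}$. Since $2a-2b>1$, the factors $P_t$
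are bounded, and $P_t\le2$ for $t>t_0$, where the bound and $t_0$ depend only on
$a,b,G$. Also $2a>1$ and $1-q<2-2a$. Thus \eqref{eq:H} gives, with $M$ of the
stated form,
\[
3H_T\le M^2+6LS,\qquad
S=n^{1-q}\sum_{t=1}^Tt^{-q}\le
\begin{cases}
q/(q-1),& q>1,\\
\kappa\,(nT)^{1-q},& q\le1 .
\end{cases}
\]
If $q>1$, absorb $6LS$ into $M^2$. In both cases \eqref{eq:regret} with
$1/\alpha_T=(nT)^a$ is the claim.

\emph{Part 2.} Here $\sum_{t\le T}\beta_t=G$ and
$\sum_{t\le T}\gamma_t=3G(n^2/T)^{1/3}+L$. Insert these into \eqref{eq:H} and
\eqref{eq:regret}.
\end{proof}

\begin{rem}
The standard doubling trick \cite{SS} removes the need to know $T$ in Part~2.
Restart from $\bmu_1$ on consecutive blocks of lengths $1,2,4,\ldots$. By
\eqref{eq:regret}, the bound on the total regret of a block also covers its
initial segments. Every block begun by time $T$ has length at most $T$, so
summing over blocks multiplies the bound of Part~2 by at most
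$(1-2^{-1/3})^{-1}<5$. This gives regret $O(n^{2/3}T^{2/3})$ with no knowledge
of $T,l,B,L$ or $K$. The constant is independent of $n$ when $T\ge n^2$, that
is, whenever $n^{2/3}T^{2/3}\le T$.
\end{rem}

\begin{rem}
In \cite{TK}, $M$ is an unspecified bound on the iterates. Any such bound, even
in the mean, has $M^2=\Omega(n^{2-2a})$, so the dependence of our $M$ on $n$
loses nothing. Indeed, $\bmu_1=\bzero$ and $c_1(\bx)=\sqrt{1+\|\bx\|^2}-1$ give
$\E\|\bmu_2\|\ge n^{-a}(n-n^{1/2+b})$, and $b<\frac12$.
\end{rem}

Each assumption has one role. Assumption~\ref{as:lip} controls the size of the
estimate, Assumption~\ref{as:smooth} bounds the price of the perturbation, and
Assumption~\ref{as:out} gives $c_t(\by_t)\le c_t(\bmu_t)$. For this last purpose
a non-strict inequality in Assumption~\ref{as:out} is enough.

\section{Boundary Cases}\label{sec:boundary}

The three qualifications listed in the introduction are forced by the algorithm
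itself. Call $(a,b)$ admissible if $0<a<1$, $b>0$ and $2a-2b>1$.

\begin{prop}\label{prop:boundary}
Consider \eqref{eq:alg} with $n=2$, $\alpha_t=(nt)^{-a}$ and
$\sigma_t=(nt)^{-b}$.
\begin{enumerate}
\item For any admissible $(a,b)$ and any $\bmu_1$, there are costs satisfying
Assumptions~\ref{as:lip}--\ref{as:out}, except for the bound on $c_t(\bzero)$,
such that $\E R_{\bzero}(T)\ge T(T-1)/2$ for all $T$.
\item For $(a,b)=(\frac23,\frac16)$, there are $\bmu_1$ and costs satisfying
Assumptions~\ref{as:lip}--\ref{as:out} such that
$\E R_{\bzero}(T)\ge2T(T-1)$ for all $T$.
\item For any admissible $(a,b)$ with $a+2b=1$ and any $\bmu_1$, there are costs
satisfying Assumptions~\ref{as:lip}--\ref{as:out} such that
$\limsup_{T\to\infty}\E R_{\bzero}(T)/(T^a\ln T)>0$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:proofs}. On the line $a+2b=1$, the bound
\eqref{eq:TK} would give regret $O(T^a)$. Part~3 shows that this is false, and
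that the order $T^a\ln T$ in Theorem~\ref{th:main} is sharp.

\begin{rem}
The logarithm comes only from growth of the iterates. Whenever
$\sup_t\E\|\bmu_t\|^2<\infty$, the first inequality in \eqref{eq:regret} gives
\eqref{eq:TK} on this line too. Indeed, $e_t-Ln\alpha_t\sigma_t^2$ is then
summable, and $\sum_{t\le T}Ln\sigma_t^2\le L(nT)^{1-2b}/(1-2b)$. By Part~3, the
uniform bound on the iterates asserted in \cite[Lemma~4]{TK} can therefore fail
even in mean square.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We derived the one-point regret bound of Tatarenko and Kamgarpour from two
applications of the one-step inequality and a scalar recursion. The argument
works for arbitrary nonincreasing step-sizes. It therefore also gives the exact
rate $n^{2/3}T^{2/3}$ for constant parameters, and the correct order in $T$ on
the line $a+2b=1$. The separate two-point result of \cite{TK} was not considered
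here.

\appendix
\section{Proof of Proposition~\ref{prop:boundary}}\label{app:proofs}

Let $\rho(\bx)=\sqrt{1+\|\bx\|^2}-1$ and $m_t=\E\|\bmu_t\|$. The function $\rho$
is convex, satisfies the assumptions with $l=L=K=1$ and $B=0$, and obeys
$\|\bx\|-1\le\rho(\bx)\le\|\bx\|$. By Jensen's inequality,
\begin{equation}\label{eq:rho}
\E\rho(\xb_t)\ge m_t-1 .
\end{equation}
All costs below are minimized at $\bzero$, so every round contributes a
nonnegative amount to $R_{\bzero}$.

\medskip\noindent\emph{Part 1.}
Take $c_t=\rho+A_t$ with constants $A_t$. Once $A_1,\ldots,A_{t-1}$ are fixed,
$\bmu_{t+1}$ equals $-A_t\alpha_t\bu_t/\sigma_t$ plus an integrable vector that
does not depend on $A_t$. Choose $A_t$ so large that $m_{t+1}\ge t+1$, and sum
\eqref{eq:rho}.

\medskip\noindent\emph{Part 2.}
Take $c_t=4\rho$, so that $\bmu_{t+1}=\bmu_t-s_t\rho(\xb_t)\bu_t$ with
$s_t=\sqrt{8/t}$. We have $|\rho(\xb_t)-\|\bmu_t\||\le1+\|\bu_t\|$ and
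$\E\{(1+\|\bu_t\|)\|\bu_t\|\}\le4$. Write $u^1,u^2$ for the coordinates of
$\bu_t$. Rotation invariance, followed by Jensen's inequality with
$\E|u^2|=\sqrt{2/\pi}$, gives
\[
\E_t\|\bmu_{t+1}\|+4s_t
\ge\|\bmu_t\|\,\E\sqrt{(1-s_tu^1)^2+s_t^2|u^2|^2}
\ge\|\bmu_t\|\sqrt{1+\frac{16}{\pi t}}
\ge\Big(1+\frac1t\Big)\|\bmu_t\| .
\]
Hence $m_{t+1}/(t+1)\ge m_t/t-12t^{-3/2}$. Since $\sum_tt^{-3/2}\le3$, the
choice $\|\bmu_1\|=37$ gives $m_t\ge t$ for all $t$. Now sum \eqref{eq:rho}.

\medskip\noindent\emph{Part 3.}
Let $\xi$ be a standard normal variable and $p=\Pr\{\xi\ge2\}$. Suppose that
$c_1,\ldots,c_{k-1}$, where $k\ge1$, satisfy the assumptions with $l=L=2$, $K=1$
and $B=0$. For any large enough $N$ we extend this list to length $2N$, with the
same constants, so that
\begin{equation}\label{eq:goal}
\E R_{\bzero}(2N)\ge\frac{p}{18}\,(2N)^a\ln N .
\end{equation}
Repeating the extension proves the claim.

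First we push the iterates outward. Let $h(0)=0$ and
$h'(s)=\min\{\max\{s,0\},1\}$, and let $\bz_k$ be a unit vector. For $k\le t<N$,
given $\bz_t$ with $\|\bz_t\|\ge1$, choose a unit vector $\bw_t\in\R^2$ with
$(\bw_t,\bz_t)=-\sigma_t$, and set
\[
c_t(\bx)=h\big((\bw_t,\bx)\big),\qquad
F_t(\bz)=\bz-\alpha_t\bw_t\,\E h'\big((\bw_t,\bz)+\sigma_t\xi\big),\qquad
\bz_{t+1}=F_t(\bz_t).
\]
These objects are deterministic, and $\E_t\bmu_{t+1}=F_t(\bmu_t)$. Since
$\E h'(\sigma_t(\xi-1))\ge p\sigma_t$ and $a+2b=1$,
\[
\|\bz_{t+1}\|^2\ge\|\bz_t\|^2+2p\alpha_t\sigma_t^2=\|\bz_t\|^2+p/t .
\]
So the construction can continue, and $\|\bz_N\|^2\ge p\ln(N/k)$.

The iterates stay close to this path. The map $F_t$ is $1$-Lipschitz, since it
preserves the component orthogonal to $\bw_t$ and has slope in $[0,1]$ along
$\bw_t$. Also $|c_t(\xb_t)|\le\|\xb_t-\bz_t\|$, because $c_t(\bz_t)=0$.
Computing as in \eqref{eq:var}, we find that $\Delta_t=\E\|\bmu_t-\bz_t\|^2$
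satisfies
\[
\Delta_{t+1}\le\Delta_t+\alpha_t^2\,\E\|\bg_t\|^2
\le\big(1+2\alpha_t^2/\sigma_t^2\big)\Delta_t+12\alpha_t^2 .
\]
By admissibility, $\Delta_N$ is bounded independently of $N$. Put
$d=\frac13\sqrt{p\ln N}$. For large $N$ we then have
$m_N\ge\|\bz_N\|-\sqrt{\Delta_N}\ge2d+1$, and also $d/\alpha_N\le N$.

Next take $c_t=\rho$ for $N\le t\le2N$. In these rounds
$m_{t+1}\ge\E\|\E_t\bmu_{t+1}\|\ge m_t-\alpha_N$, so $m_t\ge d+1$ for
$N\le t\le N+d/\alpha_N$. By \eqref{eq:rho},
$\E R_{\bzero}(2N)\ge d^2/\alpha_N$, which is twice the right side of
\eqref{eq:goal}.

Finally, $c_k,\ldots,c_{N-1}$ satisfy only $(\bx,\nabla c_t(\bx))\ge0$. Adding
$\delta\rho$ to each of them, with $0<\delta\le1$, makes the inequality strict
for $\bx\ne\bzero$ and keeps $l=L=2$. For fixed $\bu_1,\ldots,\bu_{2N}$, the
regret $R_{\bzero}(2N)$ is a nonnegative continuous function of
$\delta\in[0,1]$. By Fatou's lemma, \eqref{eq:goal} holds for all small
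$\delta>0$. \qed

\begin{thebibliography}{99}

\bibitem{AMW}
{\sc A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright}, {\em Towards weaker variance
assumptions for stochastic optimization}, arXiv:2504.09951, 2025.

\bibitem{AJT}
{\sc A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani}, {\em Gradient
equilibrium in online learning: theory and applications}, arXiv:2501.08330,
2025.

\bibitem{BJLR}
{\sc A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff}, {\em Adversarial
bandit convex optimization with $d^{3/2}\sqrt n$ regret}, arXiv:2611.33531,
2026.

\bibitem{Blackwell}
{\sc D.~Blackwell}, {\em An analog of the minimax theorem for vector payoffs},
Pacific J. Math., 6 (1956), pp.~1--8.

\bibitem{Bottou}
{\sc L.~Bottou}, {\em Online algorithms and stochastic approximations}, in
Online Learning and Neural Networks, D.~Saad, ed., Cambridge University Press,
1998.

\bibitem{FKM}
{\sc A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan}, {\em Online convex
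optimization in the bandit setting: gradient descent without a gradient}, in
SODA, 2005, pp.~385--394.

\bibitem{HCL}
{\sc D.~van der Hoeven, A.~Cutkosky, and H.~Luo}, {\em Comparator-adaptive
convex bandits}, arXiv:2007.08448, 2020.

\bibitem{NS}
{\sc Y.~Nesterov and V.~Spokoiny}, {\em Random gradient-free minimization of
convex functions}, Found. Comput. Math., 17 (2017), pp.~527--566.

\bibitem{NH}
{\sc M.~B. Nevelson and R.~Z. Khasminskii}, {\em Stochastic Approximation and
Recursive Estimation}, American Mathematical Society, 1973.

\bibitem{ST}
{\sc A.~Saha and A.~Tewari}, {\em Improved regret guarantees for online smooth
convex optimization with bandit feedback}, in AISTATS, 2011, pp.~636--642.

\bibitem{SS}
{\sc S.~Shalev-Shwartz}, {\em Online learning and online convex optimization},
Found. Trends Mach. Learn., 4 (2012), pp.~107--194.

\bibitem{TK}
{\sc T.~Tatarenko and M.~Kamgarpour}, {\em Minimizing regret of bandit online
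optimization in unconstrained action spaces}, arXiv:1806.05069, 2018, revised
May 2020.

\bibitem{VAF}
{\sc K.~K.~T. Vaidyan, A.~Alacaoglu, and M.~P. Friedlander}, {\em Last-iterate
convergence of stochastic gradient methods for unbounded problems},
arXiv:2611.07334, 2026.

\bibitem{Zink}
{\sc M.~Zinkevich}, {\em Online convex programming and generalized
infinitesimal gradient ascent}, in ICML, 2003, pp.~928--936.

\end{thebibliography}
\end{document}
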